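# A Trichotomy for Continual Observation of Estimable Graph and Database Statistics under User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many users are needed to publish a statistic of their evolving data for $T$ steps under user-level differential privacy (DP)? The answer depends on the statistic and on the streams for which accuracy is required, and we classify these pairs. The data is a database over a fixed finite schema, such as a graph, and a step may contain any number of insertions and deletions. The statistic is any $[0,1]$-valued function that can be estimated from a constant-size sample of users, such as a normalized count, join size or maximum cut. The streams form any class closed under renaming and deleting users and under skipping and repeating steps. For small constant error, fixed $\varepsilon\le 1$ and $\delta=n^{-2}$, the number $n$ of users needed is $O(1)$, is $\Theta(\log T)$, or lies between $\Omega((T/\log T)^{1/3})$ and $O(\sqrt T\log T)$. Under pure DP it is $O(1)$, $\Theta(\log T)$ or $\Theta(T)$. Two combinatorial patterns decide which case applies. Under approximate DP, one mechanism that does not know the class succeeds with $O(\log T)$ users in every non-polynomial case.**

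***Index Terms*—Differential privacy, Continual observation, User-level differential privacy, Node privacy, Fingerprinting codes**

## I. Introduction

A curator who holds data about $n$ users often has to publish the same statistic again and again. In the model of *continual observation* [8, 13], the input is a stream $D=(x_1,\dots,x_T)$, where the *snapshot* $x_t$ is the database at time $t$. For a statistic $F$ with values in $[0,1]$, we ask three things of a mechanism:

- **Online:** it outputs $y_t$ before seeing $x_{t+1}$.
- **User-DP:** $(y_1,\dots,y_T)$ is $(\varepsilon,\delta)$-indistinguishable on any two streams that differ only in the data of one user. For graphs, this is node-DP.
- **Utility:** $\max_t|y_t-F(x_t)|\le\alpha$ with probability at least $2/3$.

For the fraction of users who are currently active, composition achieves this with about $\sqrt T$ users, and that many are necessary on general streams [7]. Every improvement therefore rests on some property of the data. This paper asks which properties help, and for which statistics.

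### A. Previous work on upper bounds

Dwork et al. [13] obtain user-DP when the value of the statistic rarely changes by much. Dong, Luo and Yi [11] give instance-specific mechanisms for count, sum and several other functions. Their error for the count is $\tilde O(\kappa)$, where $\kappa$ is the largest number of updates made by a user. With approximate DP, Jain et al. [22] count distinct elements with error $\tilde O(\sqrt\kappa)$ when each element switches between present and absent at most $\kappa$ times. Andersson et al. [3] sharpen the error of counting when each user participates a bounded number of times at separated steps. For node-DP, Jain, Smith and Wagaman [24] are accurate on insertion-only graphs of bounded degree.

Each of these results needs few changes, either in the answer or in the data of each user. We will see that a much weaker condition suffices.

### B. Previous work on lower bounds

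Lower bounds have been proved one problem at a time. Dong et al. [11] separate insertion-only from fully-dynamic counting under pure user-DP. Jain et al. [23] prove polynomial lower bounds for selection problems, and Fichtenberger et al. [16] use packing for dynamic graphs. Cohen et al. [9] show that online counting needs error $\Omega(\log T)$ even under approximate DP. These results do not say which growth rates can occur, or how to tell an easy family of streams from a hard one.

### C. Our results

We treat every *estimable* statistic of a database over a fixed finite schema, meaning one that is well approximated by its value on a constant-size random set of users. This is the standard notion from graph parameter testing [26]. After normalization, it includes counts, sums and maximum frequencies over a fixed domain, sizes of joins with self-joins, subgraph densities, the maximum cut [19], and the edit distance to any hereditary graph property [2, 17].

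Accuracy is required on a *hereditary* class $\mathcal C$ of streams: one closed under renaming users, deleting users, and skipping or repeating steps. Privacy is required on all streams. Let $n_\alpha(T)$ be the number of users needed by the best mechanism designed for $\mathcal C$.

Two patterns govern $n_\alpha(T)$. Restrict a stream to a large group of users.

- A *jump* is a pair of snapshots on which $F$ differs noticeably.
- A *drift* is a jump whose two ends are linked by a chain of snapshots, each differing from the next in the data of one user. The snapshots may occur in any order in time.

A pattern is *recurrent* if the same group can show it in arbitrarily many disjoint time intervals. Section II gives the exact definitions.

**Theorem I.1.** *Fix a finite schema, an estimable statistic $F$, a hereditary class $\mathcal C$, and $\varepsilon\in(0,1]$. For every sufficiently small $\alpha>0$, $n_\alpha(T)$ grows as in Table I. The upper bounds hold for every $\alpha>0$. The hidden constants may depend on everything except $T$.*

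| For $F$, the class has | $\delta=0$ | $\delta=n^{-2}$ | Example for counting |
|---|---|---|---|
| no jumps | $O(1)$ | $O(1)$ | nothing changes |
| jumps, but no drifts and no recurrent jumps | $\Theta(\log T)$ | $O(1)$ | all users switch on together |
| drifts, but no recurrent jumps | $\Theta(\log T)$ | $\Theta(\log T)$ | insertion-only streams |
| recurrent jumps, but no recurrent drifts | $\Theta(T)$ | $\Theta(\log T)$ | all users switch on and off together |
| recurrent drifts | $\Theta(T)$ | $\Omega((T/\log T)^{1/3})$, $O(\sqrt T\log T)$ | all streams |

TABLE I: The number of users needed. Every pair $(F,\mathcal C)$ is in exactly one row.

Thus recurrent drifts are the only reason to need more than $O(\log T)$ users under approximate DP. A rate such as $\log^2T$ or $T^{1/4}$ cannot be optimal for small $\alpha$.

The main upper bound is instance-specific in the sense of [11]. Let $\bar w$ be the average number of drifts of a group of $q$ users, for a large enough constant $q$. Theorem III.3 gives a mechanism that is accurate with $\tilde O(\sqrt{1+\bar w})$ users, where $\tilde O$ hides logarithms of $T$ and $1/\delta$. We always have $\bar w\le q\kappa$, but $\bar w$ can be constant when $\kappa=T$.

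For example, suppose the users belong to any number of hidden communities, and each user migrates at most a constant number of times. At every step, each community chooses freely to be a clique or to have no edges. Every user's data and the answer may then change at every step. Still, $O(\log T)$ users suffice for every estimable graph parameter, whereas pure DP needs $\Theta(T)$ users for the edge density.

**Scope.** The theorem concerns constant error in a normalized statistic, so it says little about sparse graphs. Where the polylogarithmic additive errors of [11] apply, they are stronger. Distinct count and maximum are not estimable and are not covered. Our constants are large, and we do not determine the exponent in the last row. Finally, if each step contains a single update, then every jump is a drift. The second and fourth rows arise because a step may contain many updates, as it does with daily releases.

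### D. Techniques and their sources

Every group of $q$ users rounds its own value of $F$ in a way that no single member can alter. An entropy inequality then shows that almost all groups follow one of a bounded number of trajectories *exactly*, and such trajectories can be tracked privately. For the lower bounds, a drift may be exponentially long, which is too long for a fingerprinting attack. A Ramsey argument shortens it to linear length. These two steps are the new ingredients.

The other ingredients are borrowed. Evaluating $F$ on small groups is sample-and-aggregate [28]. Releasing stable answers for free under the sparse vector technique is from [4]. The splitting tree resembles the one in the stable regularity lemma [27], and the link between stability and privacy is known from private learning [1]. We also use the Boneh–Shaw code [5] and the interval-halving argument of [9].

## II. Preliminaries

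### A. Notation

Let $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Fix finitely many relation symbols, each of arity between $1$ and $a$. A *fact* is a relation symbol applied to a tuple of users. A *database* $x$ consists of a finite set $U$ of users and a set of facts about them. For $S\subseteq U$, the database $x|_S$ has user set $S$ and keeps the facts that mention only users in $S$.

Two databases on $U$ are *adjacent at $u$* if they agree on $U\setminus\{u\}$, and *adjacent* if this holds for some $u$. Equal databases are adjacent.

A stream is a sequence of databases on a common user set. Mechanisms take this set to be $[n]$, with $n$ public. We write $D_t$ for the first $t$ snapshots and $D|_S$ for the restriction of every snapshot. Two streams are neighbors, $D\sim D'$, if there is one user at which $x_t$ and $x'_t$ are adjacent for all $t$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all $D\sim D'$. Throughout, $\varepsilon\le1$.

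### B. Statistics and classes

A *statistic* maps databases to $[0,1]$ and is invariant under renaming users.

**Definition II.1** (Estimable Statistic). *$F$ is estimable if for every $\beta>0$ there is $r=r(\beta)$ such that $\mathsf E|F(x|_S)-F(x)|\le\beta$ for every $x$ with at least $r$ users, where $S$ is a uniform $r$-subset of them.*

Choosing an $r(\beta)$-subset inside a uniform $q$-subset $S$ gives

$$\mathsf E|F(x|_S)-F(x)|\le2\beta\qquad\text{for all }q\ge r(\beta).\tag{1}$$

Let $F_q(x)$ be the average of $F(x|_S)$ over all $q$-subsets $S$. Its sensitivity is at most $\Delta:=q/n$.

**Definition II.2** (Hereditary Class). *A class $\mathcal C$ of streams is hereditary if it is closed under renaming users, under $D\mapsto D|_S$, and under retiming. A retiming of $D$ is $(x_{\pi(1)},\dots,x_{\pi(T')})$ for a nondecreasing $\pi$.*

We let $n_\alpha(T)$ be the least $n_0$ with the following property. For every $n\ge n_0$, some $(\varepsilon,\delta)$-DP mechanism meets the utility requirement on all streams in $\mathcal C$ with $n$ users and length $T$.

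**Definition II.3** (Jumps and Drifts). *A set $S$ of users has a $\beta$-jump in a time interval $I$ if $|F(x_s|_S)-F(x_t|_S)|\ge\beta$ for some $s,t\in I$. This is a $\beta$-drift if there are times $s=t_0,t_1,\dots,t_L=t$ in $I$, in any order, such that $x_{t_{j-1}}|_S$ and $x_{t_j}|_S$ are adjacent for every $j$.*

*The class $\mathcal C$ has drifts if there is $\beta>0$ such that, for infinitely many $q$, some set of $q$ users has a $\beta$-drift in some stream of $\mathcal C$. It has recurrent drifts if there is $\beta>0$ such that, for infinitely many $q$ and every $w$, some set of $q$ users has $\beta$-drifts in $w$ disjoint intervals of some stream of $\mathcal C$. The same terms apply to jumps.*

Let $w_\beta(D,S)$ be the largest number of disjoint intervals in which $S$ has a $\beta$-drift. Let $\bar w_{q,\beta}(D)$ be its average over all $q$-subsets $S$.

### C. Properties of differential privacy

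**Lemma II.4** (Sparse Vector Technique, SVT [14]). *Draw a threshold from $\mathrm{Lap}(b)$. Given a sequence of queries of sensitivity $\Delta$, add fresh $\mathrm{Lap}(b)$ noise to each, and stop at the first noisy value above the threshold. This is $(3\Delta/b)$-DP.*

We say that the SVT *fires* on the query at which it stops.

**Lemma II.5** (Composition [6, 14]). *The adaptive composition of $(\varepsilon_i,\delta_i)$-DP mechanisms is $(\sum\varepsilon_i,\sum\delta_i)$-DP. If all $\delta_i=0$ and $V=\sum\varepsilon_i^2$, it is also $(V/2+\sqrt{2V\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.*

**Lemma II.6** (Truncated Laplace [18]). *A value of sensitivity $\Delta$ can be released under $(\varepsilon,\delta)$-DP with noise that is always $O(\Delta\ln(2/\delta)/\varepsilon)$ in magnitude.*

## III. Continual Observation with Few Drifts

Fix $\alpha\in(0,1]$, and let $R=\lceil8/\alpha\rceil$ and $\theta=1/R$. Then $\alpha/9\le\theta\le\alpha/8$. Fix any $q\ge r(\theta)$, and let $K$ be the number of databases on $q$ given users. Set

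$$h=\log R+q(K+1),\qquad\eta=2^{-1-4h/\theta}.$$

### A. Rounding inside each group

Each $q$-subset $S$ keeps a *memory*, which is a set of databases on $S$ and is initially empty. We view the memory as a graph whose edges join adjacent databases. At time $t$ we add $x_t|_S$ to it. If some component now contains two databases whose values of $F$ differ by at least $\theta$, we *reset* the memory to $\{x_t|_S\}$. Then $\psi_t(S)$ is the minimum of $F$ on the component of $x_t|_S$. By construction,

$$F(x_t|_S)-\theta<\psi_t(S)\le F(x_t|_S).$$

Each reset ends an interval that contains a $\theta$-drift, and consecutive intervals share only an endpoint. So there are at most $2w_\theta(D_t,S)$ resets by time $t$. Between resets the memory only grows. Hence it changes at most

$$K\,(2w_\theta(D_t,S)+1)\tag{2}$$

times by time $t$.

We next encode $\psi_t$ in bits. A *probe* is a tuple $(u_1,\dots,u_q,c)\in[n]^q\times[R]$. Let $\mu$ be the uniform measure on probes, which we call *mass*. A probe with a repeated user is *degenerate*, and its bit is always $0$. Any other probe has a user set $S$ of size $q$, and its bit at time $t$ is $1$ if and only if $\psi_t(S)\ge c\theta$. Let $X_t$ be the set of probes with bit $1$. Then

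$$0\le F_q(x_t)-\mu(X_t)\le2\theta+q^2/n.\tag{3}$$

Changing one user's data affects only the probes that contain her, and these have mass at most $\Delta$.

### B. Bounding the number of trajectories

While the memory of $S$ is unchanged, adjacent databases on $S$ receive the same bit. This local condition forces agreement between groups that have no user in common.

**Lemma III.1.** *Let $I$ be an interval and $G$ a set of probes, each with a sequence of bits indexed by $I$. Suppose degenerate probes have only zeros, and a probe with user set $S$ has equal bits at $s,t\in I$ whenever $x_s|_S$ and $x_t|_S$ are adjacent. Partition $G$ by bit sequence. Then the parts of mass at most $2\eta$ have total mass at most $\theta/4$.*

*Proof.* Draw a uniform probe. Let $Y$ be its sequence if it is in $G$, and a special symbol otherwise.

Fix $c$ and all users except $u_i$, and let $V$ be the set of fixed users. If $x_s|_V=x_t|_V$, then $x_s|_S$ and $x_t|_S$ are adjacent, whatever $u_i$ is. So for each choice of $u_i$ that gives a probe in $G$, the bit at time $t$ is a function of $x_t|_V$. There are at most $2^K$ such functions. Thus the Shannon entropy satisfies $H(Y\mid c,u_{-i})\le K+1$.

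As in Han's inequality [10], the chain rule and the independence of the users give

$$H(Y\mid c)=\sum_iI(Y;u_i\mid c,u_{<i})\le\sum_iI(Y;u_i\mid c,u_{-i})\le q(K+1).$$

Hence $H(Y)\le h$. If the parts in question have total mass $\lambda$, then $H(Y)\ge\lambda\log\frac1{2\eta}=4h\lambda/\theta$. So $\lambda\le\theta/4$. □

### C. Tracking the trajectories

Our mechanism learns the heavy parts by splitting the probes into *cells*. Each cell $C$ has a noisy mass $s_C$. It is *active* if $s_C\ge\eta$ and *frozen* otherwise. When an active cell is nearly unanimous, we use its majority bit without noise. When it is not, we pay to split it. Once too much mass is frozen, we begin a new *phase*.

Let $\delta\in(0,1/3]$, $\sigma=\theta\eta/4$, $\gamma=\theta\sigma/4$ and $B=\lceil2/\sigma\rceil$. Phase $p$ uses

$$\varepsilon_p=\frac{\varepsilon}{20B}\max\left\{\frac1{p^2},\ \frac1{\sqrt{p\ln(2/\delta)}\,\log(2p)}\right\},\qquad b_p=\frac{5\Delta}{\varepsilon_p}.$$

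A phase starts with a new SVT of scale $b_p$ and a single cell, which contains all probes and has noisy mass $1$.

**Algorithm 1: Track.**

```
p ← 1
for t ← 1, 2, ... do
    if b_p · ln(4(5Bt)²/δ) > γ then halt
    y ← 0
    for each cell C that is active at the start of step t do
        C1 ← C ∩ X_t;  C0 ← C \ X_t
        give the query min(μ(C0), μ(C1)) − σ to the SVT
        if it fires then
            replace C by C0 and C1, with s_Ci ← μ(Ci) + Lap(b_p)
            y ← y + s_C1
            if this is the B-th split of the phase then halt
            start a new SVT
        else if μ(C1) > μ(C0) then y ← y + s_C
    output y_t ← y
    if the noisy masses of the frozen cells sum to more than θ then
        p ← p + 1, and start phase p at step t + 1
```

**Lemma III.2.** *Track is $(\varepsilon,\delta)$-DP. On every stream, with probability at least $1-\delta$, all its outputs satisfy $|y_t-F(x_t)|\le\alpha$.*

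*Proof.* Call the noise *good* if, for all $i$, the $i$-th Laplace variable has magnitude at most $\ln(4i^2/\delta)$ times its scale. This fails with probability at most $\sum_i\delta/(4i^2)<\delta/2$. A step draws at most $5B$ variables. So with good noise, the first halting test ensures that every variable used has magnitude at most $\gamma$. Passing that test also implies $\Delta\le\gamma$. Since $\eta\le1/q$, it follows that $q^2/n\le\theta$.

With good noise we have three facts.

1. An active cell has mass at least $\eta/2$.
2. A split produces two cells of mass at least $\sigma-2\gamma\ge\sigma/2$. So there are at most $2/\sigma$ cells, and the second halting test never applies. The errors of the noisy masses sum to at most $2\gamma/\sigma=\theta/2$.
3. If an active cell $C$ is not split, its minority has mass at most $\sigma+2\gamma\le\theta\eta/2\le\theta\mu(C)$. In particular, $|\mu(C_1)-\mu(C_0)|\ge\eta/4>2\Delta$.

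For utility, the minorities contribute error at most $\theta$. The omitted frozen cells have noisy mass at most $\theta$, and the noisy masses contribute error at most $\theta/2$. So $|y_t-\mu(X_t)|\le3\theta$. By (1) and (3), the total error is at most $8\theta\le\alpha$.

For privacy, let the *transcript* consist of the SVT outcomes and the noisy masses. It determines the phases, the halting time, and the rule that assigns a probe to a cell from the probe's own bits. Given the transcript so far, each query therefore has sensitivity $\Delta$, and each pair of masses has $\ell_1$-sensitivity $2\Delta$. One SVT together with its split is $\varepsilon_p$-DP, and a phase has at most $B$ of these rounds.

The phases in which $1/p^2$ attains the maximum form an initial segment, and together they cost at most $\varepsilon/10$. For the other phases, $\sum_p1/(p\log^2(2p))<2$ gives $\sum B\varepsilon_p^2\le\varepsilon^2/(200\ln(2/\delta))$. By Lemma II.5, the transcript is $(\varepsilon,\delta/2)$-DP.

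The output is a function $o(\tau,D)$ of the transcript $\tau$ and the stream, and the stream enters only through the majority bits. Let $D\sim D'$, with transcripts $\tau$ and $\tau'$. If the noise on $D$ is good, fact 3 gives $o(\tau,D)=o(\tau,D')$. Hence

$$\Pr[o(\tau,D)\in E]\le\Pr[o(\tau,D')\in E]+\delta/2\le e^\varepsilon\Pr[o(\tau',D')\in E]+\delta.\qquad\square$$

It remains to show that Track does not halt early.

**Theorem III.3.** *Let $F$ be estimable, and let $\alpha,q,\delta$ be as above. There is a constant $A$, depending only on the schema, $\alpha$ and $q$, such that on every stream the following holds with probability at least $1-\delta$. Track has error at most $\alpha$ at all steps up to any time $t$ for which*

$$n\ge\frac A\varepsilon\cdot\min\left\{W^2,\ \sqrt{W\ln(2/\delta)}\,\log(2W)\right\}\cdot\ln\frac{2t}\delta,\qquad W=1+\bar w_{q,\alpha/9}(D_t).$$

*Proof.* Assume the noise is good, and consider a completed phase. Let $G$ consist of the degenerate probes and the probes whose memory is the same after every step of the phase. Lemma III.1 applies to $G$.

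Probes with the same bit sequence in the phase lie in the same cell, and a frozen cell has mass below $2\eta$. So the probes of $G$ in frozen cells have mass at most $\theta/4$. By fact 2 and the rule for ending a phase, the frozen cells have total mass above $\theta/2$. Hence more than a $\theta/4$ fraction of the $q$-subsets change their memory during the phase.

Averaging (2) over $S$, at most $(4K/\theta)(2\bar w_{q,\theta}(D_t)+1)\le8KW/\theta$ phases are completed by time $t$. So $p\le1+8KW/\theta$. For large enough $A$, the assumed bound on $n$ makes the first halting test pass at every step up to $t$. □

**Remark 1.** The exponent $1/2$ of $W$ is optimal, since $W\le T$ and counting needs $\tilde\Omega(\sqrt T)$ users [7]. There is also no need to choose $q$. Run a copy for each admissible $q\le n$ with budget $(\varepsilon2^{-q},\delta2^{-q})$, and report the output of any copy that has not halted. This one mechanism needs $O(\log T)$ users on every class without recurrent drifts, with $\delta=n^{-2}$.

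**Remark 2.** Consider the communities of Section I-C, with at most $\kappa_0$ migrations per user. Take an interval in which no member of a $q$-set $S$ migrates. Adjacent databases on $S$ agree on every community with at least three members in $S$. So the ends of a chain differ on a matching. A random $r(\beta)$-subset contains an edge of this matching with probability at most $r(\beta)^2/q$, so their values of $F$ differ by at most $2\beta+r(\beta)^2/q$. For small $\beta$ and large $q$ this is below $\alpha/9$. Thus $\bar w_{q,\alpha/9}\le q\kappa_0$ for every $T$.

## IV. The Difficulty of Jumps and Drifts

In this section $n$ is sufficiently large, and $\delta=n^{-2}$ unless stated otherwise.

### A. Shortening a drift

A *sweep* of a set $U$ of $n$ users is a sequence of times $s_0\le\dots\le s_n$ such that $x_{s_{j-1}}|_U$ and $x_{s_j}|_U$ are adjacent for all $j$. Its *gap* is $|F(x_{s_0}|_U)-F(x_{s_n}|_U)|$. Unlike a drift, a sweep is short and runs forward in time.

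**Lemma IV.1.** *For every $\beta>0$ there is $\beta'>0$ such that, for all large $n$, there is $q_0$ with the following property. Let $D$ be a stream on at least $q_0$ users, and let $t_0,\dots,t_L$ be times with $|F(x_{t_0})-F(x_{t_L})|\ge\beta$. Then there is a set $U$ of $n$ users such that one of the following holds:*

*(a) $U$ has a sweep with gap at least $\beta'$.*

*(b) For some $j$, $x_{t_{j-1}}$ and $x_{t_j}$ are not adjacent, and $|F(x_{t_{j-1}}|_U)-F(x_{t_j}|_U)|\ge\beta'$.*

The proof is in Appendix A. Case (b) will be needed in Section V.

**Corollary IV.2.** *Let $\mathcal C$ be hereditary.*

*(i) If $\mathcal C$ has jumps, there is $g>0$ such that for all large $n$ it contains a stream $(z,z')$ on $[n]$ with $|F(z)-F(z')|\ge g$.*

*(ii) If $\mathcal C$ has drifts, there is $g>0$ such that for all large $n$ it contains a stream $(z_0,\dots,z_n)$ on $[n]$ whose consecutive snapshots are adjacent, with $|F(z_0)-F(z_n)|\ge g$.*

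*In either case, if the pattern is recurrent, the snapshots can be chosen so that every finite sequence of them is in $\mathcal C$.*

*Proof.* Take a $\beta$-jump or $\beta$-drift on a set of $q$ users, with $q$ large compared with $n$, and restrict to that set. For (i), by (1) some $n$-subset retains a gap of $\beta/2$. For (ii), apply Lemma IV.1, in which case (b) cannot occur.

Suppose the pattern is recurrent. There are finitely many sets of databases on $[q]$. So one such set $Z$ contains the pattern and, for every $T$, is the set of snapshots in each of $T$ disjoint intervals of some stream in $\mathcal C$. By retiming, every finite sequence over $Z$ is in $\mathcal C$. Apply the first paragraph to a pattern inside $Z$. □

From now on, $\alpha<g/2$.

### B. Recurrent drifts

The next lemma is the Boneh–Shaw argument [5], applied to privacy as in [7].

**Lemma IV.3.** *Let $z_0,\dots,z_n$ be consecutively adjacent databases. Let $\rho_1,\dots,\rho_T$ be independent and uniform on $\{0,\dots,n\}$, where $T\ge A_0n^3\ln n$ for a large absolute constant $A_0$. Suppose an $(\varepsilon,\delta)$-DP algorithm receives $(z_{\rho_t})_t$ and outputs bits $o_t$. With probability at least $3/4$, there is $t$ with $(\rho_t,o_t)=(0,1)$ or $(\rho_t,o_t)=(n,0)$.*

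*Proof.* Let $S_j=\sum_to_t\,(\mathbf I(\rho_t=j)-\mathbf I(\rho_t=j-1))$. If there is no such $t$, then $\sum_{j=1}^nS_j$ is the number of $t$ with $\rho_t=n$. Except with probability $e^{-\Omega(T/n)}$, this number is at least $T/(2(n+1))$. In that case some $S_j\ge\lambda:=T/(2n(n+1))$.

Fix $j$, and replace $z_j$ by $z_{j-1}$ whenever $\rho_t=j$. For every $\rho$, this gives a neighboring stream. The new stream does not reveal which of the times with $\rho_t\in\{j-1,j\}$ have $\rho_t=j$. So on it, $S_j$ is conditionally a sum of independent uniform signs. There are at most $4T/(n+1)$ of them, except with probability $e^{-\Omega(T/n)}$. Hoeffding's inequality gives $\Pr[S_j\ge\lambda]\le e^{-\Omega(T/n^3)}$ on the new stream.

Apply privacy for each $\rho$, average over $\rho$, and sum over $j$. The probability that there is no such $t$ is at most $n(e^\varepsilon e^{-\Omega(T/n^3)}+\delta)+e^{-\Omega(T/n)}\le1/4$. □

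**Theorem IV.4.** *If $\mathcal C$ has recurrent drifts, then $n_\alpha(T)=\Omega((T/\log T)^{1/3})$ for all small $\alpha$.*

*Proof.* Take the snapshots from Corollary IV.2(ii). Every stream in Lemma IV.3 is then in $\mathcal C$. Let $o_t$ indicate whether $y_t$ is closer to $F(z_n)$ than to $F(z_0)$. If $T\ge A_0n^3\ln n$, the mechanism has error above $\alpha$ with probability at least $3/4$. □

### C. Drifts or recurrent jumps

The next lemma adapts the argument of Cohen et al. [9]. Let $D^0\sim D^1\sim\dots\sim D^n$ be streams of length $T=28^nT'$, which may depend on a common random seed. An *alarm* is a time $\tau$ such that the event $\tau=t$ depends only on the seed and $y_1,\dots,y_t$.

**Lemma IV.5.** *Suppose an $(\varepsilon,\delta)$-DP online mechanism has $\Pr[\tau\le T]\le1/3$ on $D^0$. Then there are an interval $I$ of length $T'$ and a nondecreasing $j:[T]\to\{0,\dots,n\}$ with $j=n$ on $I$, both independent of the seed, with the following property. On the stream that takes its $t$-th snapshot from $D^{j(t)}$, we have $\Pr[\tau\le\max I]\le1/2$.*

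*Proof.* Start with $E^0=D^0$ and $I_0=[T]$. Given $E^{i-1}$ and $I_{i-1}$, cut $I_{i-1}$ into $28$ equal intervals. Let $I_i$ be the one least likely to contain $\tau$ on $E^{i-1}$. Let $E^i$ follow $E^{i-1}$ before $I_i$, and follow $D^i$ from then on. Then $E^i\sim E^{i-1}$.

Let $\pi_i=\Pr[\tau\in I_i]$ on $E^i$. Privacy gives $\pi_i\le e^\varepsilon\pi_{i-1}/28+\delta\le\pi_{i-1}/10+\delta$. Since the mechanism is online, $\Pr[\tau<\min I_i]$ is the same on $E^i$ as on $E^{i-1}$. By induction it is at most $\pi_0+\dots+\pi_{i-1}$. So on $E^n$,

$$\Pr[\tau\le\max I_n]\le\sum_{i=0}^n\pi_i\le\frac{10}9\left(\frac13+n\delta\right)\le\frac12.\qquad\square$$

**Theorem IV.6.** *If $\mathcal C$ has drifts or recurrent jumps, then $n_\alpha(T)=\Omega(\log T)$ for all small $\alpha$.*

*Proof.* By retiming, a mechanism for one horizon also serves every shorter horizon. So it suffices to rule out one horizon of size $2^{O(n)}$.

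Suppose $\mathcal C$ has drifts, and take $z_0,\dots,z_n$ from Corollary IV.2(ii). Let $D^j$ be constantly $z_j$, and let $T'=1$. Raise the alarm when an output is first closer to $F(z_n)$ than to $F(z_0)$. Lemma IV.5 produces a retiming of $(z_0,\dots,z_n)$ that equals $z_n$ on $I$. This stream is in $\mathcal C$, so utility gives $\Pr[\tau\le\max I]\ge2/3$, a contradiction.

Suppose $\mathcal C$ has recurrent jumps, and take $z,z'$ from Corollary IV.2(i). Let $z_j$ follow $z'$ on the facts whose smallest user is at most $j$, and follow $z$ on the others. Then $z_0=z$, $z_n=z'$, and $z_{j-1},z_j$ are adjacent at $j$. Let the seed be $\rho$ as in Lemma IV.3. The $t$-th snapshot of $D^j$ is $z_n$ if $\rho_t=n$, and $z_{\min(\rho_t,j)}$ otherwise. Thus $D^0\in\mathcal C$ and $D^{j-1}\sim D^j$.

Raise the alarm at the first $t$ with $\rho_t\in\{0,n\}$ and $|y_t-F(z_{\rho_t})|>\alpha$. Apply Lemma IV.5 with $T'=\lceil A_0n^3\ln n\rceil$. On $I$, the resulting stream is $(z_{\rho_t})$. Condition on $\rho$ outside $I$, and round the outputs as in Theorem IV.4. Lemma IV.3 gives $\Pr[\tau\le\max I]\ge3/4$, again a contradiction. □

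### D. Pure DP

**Theorem IV.7.** *Let $\delta=0$ and let $\alpha$ be small. Jumps imply $n_\alpha(T)=\Omega(\log T)$, and recurrent jumps imply $n_\alpha(T)=\Omega(T)$.*

*Proof.* This is the usual packing argument, as in [11, 16]. By Corollary IV.2(i), $\mathcal C$ contains $N\ge T$ distinct streams of length $T$ over $\{z,z'\}$, and $N=2^T$ in the recurrent case. Their sets of accurate outputs are disjoint. Any two streams on $[n]$ are within $n$ neighboring steps, so group privacy gives $\frac23Ne^{-\varepsilon n}\le1$. □

## V. Completing the Classification

### A. A bound independent of the horizon

**Theorem V.1.** *Let $\delta=n^{-2}$. If $\mathcal C$ has no drifts and no recurrent jumps, then $n_\alpha(T)=O(1)$ for every $\alpha$.*

*Proof.* Define $\theta$ as in Section III, and let $\beta'$ come from Lemma IV.1 with $\beta=\theta$. By assumption, we can fix a large $n_1$ and an integer $J$ with two properties. In streams of $\mathcal C$, no set of $n_1$ users has a $\beta'$-drift, and every such set has fewer than $J/2$ disjoint intervals with a $\beta'$-jump. Take $q\ge\max\{q_0,r(\theta)\}$, with $q_0$ from the lemma for $n_1$. Define $K$ and $\eta$ as before.

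Each $q$-subset $S$ keeps a graph on the databases $x_t|_S$ seen so far, and never resets it. Two databases are joined if they are adjacent, or if $S$ has moved between them in a single step at least $J$ times. Let $g_t$ be the fraction of subsets $S$ for which $x_{t-1}|_S$ and $x_t|_S$ are in different components after step $t$. Then $g_t$ has sensitivity $\Delta$, and $\sum_tg_t\le JK^2$ on every stream.

The mechanism releases a noisy $F_q(x_t)$ at $t=1$ and whenever a noisy $g_t$ exceeds $3\eta/2$. Otherwise it repeats its last output. All noise comes independently from Lemma II.6 with budget $(\varepsilon/N,\delta/N)$, where $N=4JK^2/\eta+1$. For $n$ above a bound independent of $T$, the noise and $\Delta$ are both at most $\eta/2$, and $q^2/n\le\theta$.

For privacy, fix $D\sim D'$. A step with $g_t\le\eta/2$ on $D$ cannot cause a release on either stream. There are at most $2JK^2/\eta$ other steps $t\ge2$. So at most $N$ noisy values affect the output, and composition applies.

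For utility, let $D\in\mathcal C$ and consider the final graphs. We claim that $F$ varies by less than $\theta$ on each component. Otherwise, apply Lemma IV.1 to $D|_S$ and a path in that component. Case (a) gives a $\beta'$-drift on $n_1$ users. Case (b) gives $J$ single-step $\beta'$-jumps on $n_1$ users, at least $J/2$ of which are disjoint. Both are excluded.

For the analysis, define $\psi_t$ and $X_t$ from these final components. Then (3) holds, and Lemma III.1 applies to all probes on $[T]$. If a part of mass above $2\eta$ changes its bit at time $t$, then $g_t>2\eta$ and a release occurs. So $\mu(X_t)$ has moved by at most $\theta/4$ since the last release. By (1) and (3), the error is at most $\theta/4+3\theta+2\theta+\eta/2\le\alpha$. □

### B. Proof of Theorem I.1

The lower bounds are Theorems IV.4, IV.6 and IV.7, together with the fact that every drift is a jump.

Consider $\delta=n^{-2}$. The first two rows follow from Theorem V.1. In the next two rows there are no recurrent drifts, so $\bar w_{q,\alpha/9}$ is bounded on $\mathcal C$ for all large $q$. Theorem III.3 then gives $O(\log T)$.

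For the remaining bounds, take $q\ge r(\alpha/16)$, so that $|F_q-F|\le\alpha/8$. The vector $(F_q(x_t))_t$ has $\ell_2$-sensitivity at most $\Delta\sqrt T$, and the Gaussian mechanism [14] gives $O(\sqrt T\log T)$.

Now let $\delta=0$. Draw in advance a noise vector with density proportional to $\exp(-\varepsilon\|v\|_\infty/\Delta)$, as in [29]. Adding it is $\varepsilon$-DP, and its expected $\ell_\infty$ norm is $T\Delta/\varepsilon$. This gives $O(T)$ for every class.

If there are no jumps, then for large $n$ the value $F(x_t)$ stays within $\alpha/2$ of $F(x_1)$. One Laplace release of $F_q(x_1)$ suffices.

If there are no recurrent jumps, enlarge $q$ so that every $q$-set has at most some constant $w$ disjoint intervals with an $(\alpha/16)$-jump. When $F_q$ moves by $\alpha/8$, at least an $\alpha/16$ fraction of the $q$-sets have such a jump. So $F_q$ makes at most $32w/\alpha$ successive moves of that size. Following [13, 21], hold an estimate, use an SVT to test whether its distance from $F_q(x_t)$ exceeds $\alpha/2$, and refresh it with Laplace noise when the SVT fires. Split the budget among $\lceil32w/\alpha\rceil+1$ rounds, and stop if they run out. With $O(\log T)$ users, all noise is below $\alpha/16$ with probability at least $2/3$. Then every refresh follows a move of at least $\alpha/8$, the rounds do not run out, and the error is at most $\alpha$. □

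## References

[1] Alon, N., Livni, R., Malliaris, M., and Moran, S. Private PAC learning implies finite Littlestone dimension. In *STOC* (2019).

[2] Alon, N., and Shapira, A. A characterization of the (natural) graph properties testable with one-sided error. *SIAM J. Comput.* (2008).

[3] Andersson, J. D., Arkhipov, P., Jacobsen, B., Kalinin, N., and Wurzinger, L. Continual counting on unbounded streams with user-level differential privacy. arXiv:2612.25604 (2026).

[4] Bassily, R., Thakkar, O., and Thakurta, A. Model-agnostic private learning. In *NeurIPS* (2018).

[5] Boneh, D., and Shaw, J. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory* (1998).

[6] Bun, M., and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC* (2016).

[7] Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. In *STOC* (2014).

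[8] Chan, T.-H. H., Shi, E., and Song, D. Private and continual release of statistics. *ACM TISSEC* (2011).

[9] Cohen, E., Lyu, X., Nelson, J., Sarlós, T., and Stemmer, U. Lower bounds for differential privacy under continual observation and online threshold queries. In *COLT* (2024).

[10] Cover, T., and Thomas, J. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[11] Dong, W., Luo, Q., and Yi, K. Continual observation under user-level differential privacy. In *IEEE S&P* (2023).

[12] Erdős, P. On extremal problems of graphs and generalized graphs. *Israel J. Math.* (1964).

[13] Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. Differential privacy under continual observation. In *STOC* (2010).

[14] Dwork, C., and Roth, A. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* (2014). For general SVT noise scales, see also [25].

[15] Erdős, P., and Szekeres, G. A combinatorial problem in geometry. *Compositio Math.* (1935).

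[16] Fichtenberger, H., Henzinger, M., and Ost, L. Differentially private algorithms for graphs under continual observation. In *ESA* (2021).

[17] Fischer, E., and Newman, I. Testing versus estimation of graph properties. *SIAM J. Comput.* (2007).

[18] Geng, Q., Ding, W., Guo, R., and Kumar, S. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In *AISTATS* (2020).

[19] Goldreich, O., Goldwasser, S., and Ron, D. Property testing and its connection to learning and approximation. *J. ACM* (1998).

[20] Graham, R., Rothschild, B., and Spencer, J. *Ramsey Theory*, 2nd ed. Wiley, 1990.

[21] Hardt, M., and Rothblum, G. N. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS* (2010).

[22] Jain, P., Kalemaj, I., Raskhodnikova, S., Sivakumar, S., and Smith, A. Counting distinct elements in the turnstile model with differential privacy under continual observation. In *NeurIPS* (2023).

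[23] Jain, P., Raskhodnikova, S., Sivakumar, S., and Smith, A. The price of differential privacy under continual observation. In *ICML* (2023).

[24] Jain, P., Smith, A., and Wagaman, C. Time-aware projections: Truly node-private graph statistics under continual observation. In *IEEE S&P* (2024).

[25] Lyu, M., Su, D., and Li, N. Understanding the sparse vector technique for differential privacy. *PVLDB* (2017).

[26] Lovász, L. *Large Networks and Graph Limits*. AMS, 2012.

[27] Malliaris, M., and Shelah, S. Regularity lemmas for stable graphs. *Trans. AMS* (2014).

[28] Nissim, K., Raskhodnikova, S., and Smith, A. Smooth sensitivity and sampling in private data analysis. In *STOC* (2007).

[29] Steinke, T., and Ullman, J. Between pure and approximate differential privacy. *J. Privacy and Confidentiality* (2016).

## Appendix A: Proof of Lemma IV.1

### A. Boxes and patterns

Order the users. A *box* is a tuple $(V_1,\dots,V_k)$ of disjoint sets of users, called its parts. It has *size* $m$ if every part has $m$ users. A *sub-box* takes a subset of each part. We identify two boxes of equal size by the order-preserving bijections between corresponding parts.

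The *shape* of a fact inside a box records its relation symbol, the part of each argument, and the order relations ($<$, $=$ or $>$) between arguments in the same part. A database is *homogeneous* on a box of size at least $a$ if the presence of a fact depends only on its shape. The set of shapes present is then its *pattern*.

We use two classical results. In each, "large enough" depends only on the parameters named.

- *Erdős's theorem* [12]. Given $k$, $N$ and $\lambda>0$, any $\lambda$ fraction of the ordered $k$-tuples of distinct users from a large enough set contains a product $V_1\times\dots\times V_k$ with all $|V_i|=N$.
- *The product Ramsey theorem* [20]. Given $k$, $m$, $N$ and a number of colors, color the size-$m$ sub-boxes of a large enough box. Then some sub-box of size $N$ has all its size-$m$ sub-boxes of one color.

The second result has two consequences for a large enough box.

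**(R1)** Any database is homogeneous on some sub-box of size $N$. To see this, color each size-$a$ sub-box by the database induced on it. Take a monochromatic sub-box of size $N+a$, and drop the last $a$ users of each part. Padding the users of a fact with dropped users shows that its presence depends only on its shape.

**(R2)** For any stream and any given $m$, there is a sub-box of size $N$ whose size-$m$ sub-boxes all see the same set of snapshots. Here we color each size-$m$ sub-box by that set.

### B. A box that preserves the gap

Let $z=x_{t_0}$ and $z'=x_{t_L}$. By symmetry, assume $F(z)-F(z')\ge\beta$. Set $\zeta=\beta/16$, $r=r(\zeta)$ and $k=\lceil r^2/\zeta\rceil$. Let $\ell$ be the number of patterns on $k$ parts, and set $\beta'=\beta/(2\ell)$. Note that $\beta'$ does not depend on $n$.

For a uniform $k$-tuple $S$ of distinct users, the mean of $F_r(z|_S)-F_r(z'|_S)$ is $F_r(z)-F_r(z')\ge7\beta/8$. So this difference is at least $3\beta/4$ for at least a $\beta/8$ fraction of the tuples. A constant fraction of those induce the same pair $(y,y')$ of databases on $[k]$. By Erdős's theorem, there is a box in which every choice of one user per part induces $(y,y')$. We can make it as large as we wish by increasing $q_0$.

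Fix sizes $n_1,\dots,n_k$ that sum to $n$ and are as equal as possible. Let $U$ take $n_i$ users from part $i$, for each $i$. For large $n$, a uniform $r$-subset of $U$ is within total variation distance $\zeta$ of choosing $r$ distinct parts uniformly and one uniform user of $U$ in each. This is because two of $r$ independent uniform parts coincide with probability at most $r^2/(2k)\le\zeta/2$. So $F(z|_U)$ is within $2\zeta$ of $F_r(y)$, and likewise for $z'$. Therefore

$$F(z|_U)-F(z'|_U)\ge3\beta/4-4\zeta=\beta/2.\tag{4}$$

Let $m=\max\{a,n^2\}$. Choose $M$ large compared with $m$, then $N$ large compared with $M$, and finally $q_0$. By (R1) and (R2), we can shrink the box to size $N$ so that $z$ and $z'$ are homogeneous on it and all its size-$m$ sub-boxes see the same snapshots. All boxes below lie inside this one.

For a pattern $P$, let $f(P)$ be the value of $F$ on the database with pattern $P$ and part sizes $n_1,\dots,n_k$. By (4), the patterns $P_0$ of $z$ and $P_L$ of $z'$ satisfy $f(P_0)-f(P_L)\ge\beta/2$.

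### C. Connecting the patterns

Call two patterns $P,P'$ *linked* if one of the following holds for some set $U$ of $n$ users:

- $f(P)$ and $f(P')$ are the two end values of a sweep of $U$.
- $f(P)$ and $f(P')$ are the values of $F$ on $x_{t_{j-1}}|_U$ and $x_{t_j}|_U$, for some $j$ such that $x_{t_{j-1}}$ and $x_{t_j}$ are not adjacent.

It suffices to connect $P_0$ to $P_L$ by links. A shortest such path has fewer than $\ell$ links, so one of them changes $f$ by at least $\beta'$. That link gives (a) or (b).

Say that time $t$ *exhibits* $P$ if $x_t$ has pattern $P$ on some sub-box of size $M$. For each $j$, two applications of (R1) give a sub-box of size $M$ on which both $x_{t_{j-1}}$ and $x_{t_j}$ are homogeneous. If they are adjacent at $u$, we choose it to avoid $u$. So $t_{j-1}$ and $t_j$ exhibit patterns that are equal or linked. It remains to connect any two patterns $P,P'$ exhibited by the same time $t$.

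Let these occur on $(V_i)$ and $(V'_i)$. For each $i$, compare the medians of $V_i$ and $V'_i$. This gives subsets of size $\lfloor M/3\rfloor$, one of which lies entirely before the other. Apply (R1) to the resulting box with $2k$ parts. We may thus assume that all $V_i,V'_i$ have size $m$, and that $x_t$ is homogeneous on these $2k$ parts.

Let $Q_i$ be the pattern of $x_t$ on $(V'_1,\dots,V'_i,V_{i+1},\dots,V_k)$. Then $Q_0=P$ and $Q_k=P'$. We show that $Q_{i-1}$ and $Q_i$ are linked.

Fix a reference sub-box $W$ of size $m$. For $l=0,\dots,m$, consider the sub-box whose $i$-th part has $l$ users of $V'_i$ and $m-l$ users of $V_i$. Its other parts are those used for $Q_i$. By (R2), there is a time $s_l$ at which $W$ sees what this sub-box sees at time $t$.

List the $i$-th part of $W$ as $v_1,\dots,v_m$. Use increasing order if $V'_i$ lies before $V_i$, and decreasing order otherwise. At time $s_l$, the users $v_1,\dots,v_l$ correspond to $V'_i$, and the rest of that part corresponds to $V_i$. By homogeneity on the $2k$ parts, the presence of a fact on $W$ depends only on its shape and on which of its users correspond to $V'_i$. So for $l<l'$, the snapshots at $s_l$ and $s_{l'}$ agree on $W$ outside $\{v_{l+1},\dots,v_{l'}\}$.

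Since $m\ge n^2$, the Erdős–Szekeres theorem [15] gives $l_0<\dots<l_{n_i}$ such that $s_{l_0},\dots,s_{l_{n_i}}$ is weakly monotone. Let $U$ consist of $v_{l_1},\dots,v_{l_{n_i}}$ and of $n_{i'}$ users from each other part $i'$ of $W$. On $U$, the snapshots at $s_{l_{j-1}}$ and $s_{l_j}$ are adjacent at $v_{l_j}$. The first snapshot has value $f(Q_{i-1})$, and the last has value $f(Q_i)$. Reverse the sequence if necessary, and repeat its last time until it has $n+1$ terms. This is the required sweep. □
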